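\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tin}{\theta_{\mathrm{in}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{Polylogarithmic iteration complexity of over-relaxed EM\\ at low signal-to-noise ratio}
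\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of a signal from very noisy, randomly transformed copies, as in multi-reference alignment (MRA), cryo-electron microscopy and weakly separated Gaussian mixtures. The EM algorithm is known to slow down polynomially in the noise level $\sigma$: in MRA it needs order $\sigma^4$ iterations even near the truth. We prove that multiplying the EM updates by a predetermined sequence of scalars removes this bottleneck. In any such model, the resulting method gains each digit of accuracy in $O(\log^{\ell-1}\sigma)$ iterations, where $\ell$ counts the moment orders above the first that carry new information. For MRA and band-limited cryo-EM models this is $O(\log\sigma)$. The guarantee holds at the optimal order of sample size, and from a set of initializations that does not shrink as $\sigma$ grows. A matching lower bound covers every method that combines EM updates with predetermined coefficients, including momentum methods. The proof views the whole model as one cluster of nearly coincident Gaussians, whose likelihood has a nested family of curved ravines.
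\end{abstract}

\section{Introduction}

Many estimation problems in signal processing and structural biology ask for a vector $\ts\in\R^d$ given independent observations
\begin{equation}\label{eq:model}
Y_i=A_i\ts+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,I),\qquad i=1,\dots,n.
\end{equation}
Here $\sigma$ is known, and the $A_i$ are unobserved copies of a bounded random matrix $A$ with known law, independent of the noise. In multi-reference alignment (MRA), $A$ is a uniform cyclic shift. In cryo-electron microscopy (cryo-EM), it is a rotation followed by a projection. If $A$ selects one block of $\ts$, then \eqref{eq:model} is a Gaussian mixture with known weights.

The usual estimator maximizes the likelihood by the EM algorithm \cite{DLR,Scheres}. Let $p_\theta$ denote the density of an observation. One EM step is $\theta\mapsto\theta-F(\theta)$, where
\begin{equation}\label{eq:em}
F=W^{-1}\nabla f,\qquad f(\theta)=-\frac{\sigma^2}{n}\sum_{i=1}^n\log p_\theta(Y_i),\qquad W(\theta)=\frac1n\sum_{i=1}^n\E_\theta[A^\top A\mid Y_i].
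\end{equation}

The applications have large $\sigma$, and there EM is very slow. Fan, Sun, Wang and Wu \cite{FSWW} traced the slowdown to a Fisher information whose eigenvalues scale as different powers of $\sigma$. Balanov, Huleihel and Bendory \cite{BHB} proved that in MRA, EM needs $\Omega(\sigma^4)$ iterations even from a good initialization. Each iteration is a pass over $n\gtrsim\sigma^6$ observations. Momentum, proposed in \cite{FSWW}, replaces the condition number by its square root, which is still a power of $\sigma$. Its standard guarantee also requires convexity, and the region where $f$ is convex can shrink to a point as $\sigma\to\infty$.

\subsection{Our contributions}
These results leave the following question open.
\begin{center}
\begin{minipage}{0.82\textwidth}\centering\itshape
Must the number of EM updates needed to maximize the likelihood grow polynomially with the noise level?
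\end{minipage}
\end{center}
We show that it need not. Our starting point is the work of Wang, Charisopoulos and Fazel \cite{WCF} on overparameterized mixtures. They observe that a cluster of nearly coincident components has a fast mean and a slow dispersion. The loss therefore has a \emph{ravine} in the sense of \cite{DDJ}, which can be descended by interleaving long and short steps.

Model \eqref{eq:model} need not be overparameterized. However, in units of the noise, all centers $A\theta$ lie within $O(1/\sigma)$ of one another, so they form a single cluster. The dispersion of this cluster is now the signal to be recovered, and it splits further into second moments, third moments and so on. Each order contributes a ravine inside the previous one, and we use one stepsize for each.

Let $L$ be the number of moments needed to identify a generic signal locally. Let $\ell\le L-1$ be the number of orders in $\{2,\dots,L\}$ that add information. We prove the following.
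\begin{enumerate}[(i)]
\item With $n\gtrsim\sigma^{2L}$ samples, over-relaxed EM converges linearly to a local maximizer of the likelihood that has error $O(\sigma^L/\sqrt n)$. Each digit costs $O(\log^{\ell-1}\sigma)$ updates, against $\Omega(\sigma^{2L-2})$ for EM (Theorem~\ref{thm:main}).
\item The order $\log^{\ell-1}\sigma$ is optimal, in every model of the form \eqref{eq:model}, among methods with predetermined coefficients (Theorem~\ref{thm:lower}).
\item For generic equal-weight mixtures on the line, the guarantee holds from every initialization with distinct means (Corollary~\ref{cor:mix}).
\end{enumerate}
To our knowledge, (i) is the first bound below a power of $\sigma$ for an EM or gradient method in MRA or cryo-EM.

\paragraph{Notation and basic constructions.}
We assume that $\E A^\top A$ is invertible. Since EM commutes with linear changes of variables, we normalize $\E A^\top A=I$. Two parameters are \emph{equivalent} if they have the same density, and $\cO$ is the set of parameters equivalent to $\ts$. We write $D$ for the Jacobian, and define
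\[
M_k(\theta)=\E(A\theta)^{\otimes k},\qquad M_{\le k}=(M_1,\dots,M_k),\qquad \cV_k=\{\theta: M_{\le k}(\theta)=M_{\le k}(\ts)\}.
\]
The dimension, the law of $A$ and $\ts$ stay fixed as $\sigma$ grows.

\section{Related work}

\paragraph{Likelihood and EM at high noise.}
The sample complexity $\sigma^{2L}$ for orbit recovery is due to \cite{BBKNPW}. The expansion of the likelihood into successive moment-matching problems, and the resulting grading of the Fisher information, were developed in \cite{FSWW,KB,FLSWX}. Appendix~\ref{app:pop} rederives the form of this expansion that we need. The paper \cite{FSWW} also shows that the likelihood is locally convex in coordinates given by invariant polynomials, and suggests second-order methods in those coordinates. Our method never constructs such coordinates.

Other remedies for slow EM include synchronization-based initialization \cite{JB}, approximate likelihoods \cite{KBB} and weighted moment estimators \cite{BBE}. The last two change the estimator, whereas we optimize the exact likelihood.

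\paragraph{Ravines and long steps.}
Davis, Drusvyatskiy and Jiang \cite{DDJ} interleave short gradient steps with Polyak steps under quartic growth. The paper \cite{WCF} finds this geometry in clustered mixtures, and treats weight mismatch by comparison with a reference loss inside a tube around the ravine. We borrow the cluster picture, the tube and the comparison argument. Those works concern one ravine near a degenerate minimizer of a fixed function. Here there are several ravines, and all estimates must be uniform in $\sigma$.

\paragraph{Multiscale stepsize schedules.}
Over-relaxation of EM is an old device; see \cite{SR}. Recursive schedules of long and short steps appear in telescopic projective integration \cite{GK} and in the Big-Step-Little-Step method of Kelner et al.\ \cite{Kelner}, and our schedule has the same recursive form. The guarantees of \cite{Kelner} are for sums of strongly convex functions on fixed orthogonal subspaces. Our objective is nonconvex, its scales interact, and its subspaces rotate along the trajectory. Our lower bound adapts the polynomial approximation argument of \cite{Kelner} to a single model of fixed dimension.

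\section{Main results}

We begin with a toy problem, then describe the nested ravines, and then state the upper and lower bounds.

\subsection{Noise, slowdown and acceleration}
For small $\eps>0$, consider
\[
f(x,y)=\tfrac14(x^2+y^2-1)^2+\eps x.
\]
Short gradient steps quickly reach a ravine close to the unit circle, where the gradient is tangent and of size $\eps$. They then need about $1/\eps$ iterations to travel along it.

A single step with stepsize $h/\eps$ travels a distance of order $h$, and lands at distance of order $h^2$ from the circle. This raises the loss by order $h^4$, far more than its total variation along the ravine, so a line search would reject the step. Yet $O(\log(1/\eps))$ short steps return to the ravine while moving the point by only $O(h^2)$. Together, these steps act as one Euler step for the gradient flow on the circle. With three or more scales, the return trip must itself follow a ravine, which leads to a recursion.

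\subsection{From one ravine to nested ravines}
Let $d_k$ be the maximal rank of $DM_{\le k}$, with $d_0=0$. Call the order $k$ \emph{active} if $d_k>d_{k-1}$. Let $L$ be the largest active order, which we assume is at least $2$. Let $\ell$ be the number of active orders in $\{2,\dots,L\}$.

Let $\Omega$ be the set where $DM_{\le k}$ has rank $d_k$ for all $k\le L$, and hence for all $k$. It is open, has full measure and is invariant under dilations. We assume throughout that $\ts\in\Omega$. On $\Omega$, let $P_k(\theta)$ be the orthogonal projector onto the row space of $DM_{\le k}(\theta)$, with $P_0=0$. Define
\[
Q_k=P_k-P_{k-1},\qquad H_k=\tfrac1{k!}\,Q_k\,DM_k^\top DM_k\,Q_k,\qquad s_k(\theta)=\tfrac{1}{2\,k!}\norm{M_k(\theta)-M_k(\ts)}^2 .
\]
These are smooth on $\Omega$, and $H_1=(\E A)^\top\E A$ is constant.

The sets $\cV_1\supset\cV_2\supset\cdots$ are the limiting ravines. For a mixture, $\cV_1$ fixes the weighted mean of the components, so its tangent space is the cluster-mean-preserving subspace of \cite{WCF}. The next definition describes descent through these sets one at a time. It does not involve $\sigma$ or the data.

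\begin{definition}[Admissible point]\label{def:adm}
Given $\theta^\circ\in\R^d$, let $\theta^{(1)}$ be its projection onto the affine space $\cV_1$. For $k=2,\dots,L$, let
\[
\dot\gamma_k=-Q_k(\gamma_k)\nabla s_k(\gamma_k),\qquad \gamma_k(0)=\theta^{(k-1)}.
\]
We call $\theta^\circ$ \emph{admissible} if each $\gamma_k$ exists in $\Omega$ for all positive times and converges to a point $\theta^{(k)}\in\cV_k\cap\Omega$, and if $\theta^{(L)}\in\cO$.
\end{definition}

The curve $\gamma_k$ is the gradient flow of $s_k$ on $\cV_{k-1}$. The point $\ts$ is always admissible. Some condition on the initialization is unavoidable, since spurious local optima can occur in MRA \cite{FSWW}.

\subsection{Trajectory analysis with finitely many samples}
Write $\sG_\eta(\theta)=\theta-\eta F(\theta)$, so that $\sG_1$ is the EM map. Let $\sE_1$ be the composition of the maps $\sG_{1/\nu}$ over the distinct nonzero eigenvalues $\nu$ of $H_1$. Given $h,a>0$, put $N_1=10L$ and $N_k=\lceil a\log\sigma\rceil$ for $k\ge2$. Starting from $\sS_0=\mathrm{id}$, define
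\begin{equation}\label{eq:alg}
\boxed{\begin{aligned}
\sE_k&=\sS_{k-1}\circ\sG_{h\sigma^{2k-2}}&&\text{for active }k\ge2,\\
\sS_k&=\sE_k^{N_k}\circ\sS_{k-1}&&\text{for active $k$, and $\sS_k=\sS_{k-1}$ otherwise},\\
\theta_0&=\sS_{L-1}(\tin),&&\theta_{j+1}=\sE_L(\theta_j).
\end{aligned}}
\end{equation}
Thus $\sE_k$ takes one long step along the $(k-1)$st ravine and then returns to it. Computing $\theta_0$, or performing one epoch $\theta_j\mapsto\theta_{j+1}$, takes at most
\begin{equation}\label{eq:cost}
(10Ld+1)(\lceil a\log\sigma\rceil+1)^{\ell-1}=O(\log^{\ell-1}\sigma)
\end{equation}
evaluations of the EM map.

\begin{theorem}[Acceleration]\label{thm:main}
Let $\theta^\circ$ be admissible, for example $\theta^\circ=\ts$. There are constants $C,c,R,h_0>0$, depending only on $\theta^\circ$, $\ts$ and the law of $A$, with the following property. Let $0<h\le h_0$, $a\ge C/h$ and $\alpha\in(0,1)$, and suppose that
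\[
\sigma\ge\sigma_0(h,a),\qquad n\ge C\sigma^{2L}/\alpha .
\]
Then, with probability at least $1-\alpha$, for every $\tin$ with $\norm{\tin-\theta^\circ}\le R$, the iterates \eqref{eq:alg} converge to a local maximizer $\hat\theta$ of the likelihood, and
\[
\norm{\theta_j-\hat\theta}\le Ce^{-chj}\quad\text{for all }j\ge0,\qquad \dist(\hat\theta,\cO)\le\frac{C\sigma^L}{\sqrt{\alpha n}}.
\]
Moreover, every stationary point of $f$ within distance $R$ of $\theta^{(L)}$ is equivalent to $\hat\theta$.
\end{theorem}

In particular, if a global maximizer of the likelihood lies within distance $R$ of $\theta^{(L)}$, then $\hat\theta$ is a global maximizer.

\paragraph{Proof sketch.}
We split $\nabla f=\sum_k\sigma^{2-2k}u_k$ with $u_k\in\range Q_k$, and measure progress by the residuals $u_k$ instead of the loss.
\begin{enumerate}
\item The residuals are bounded in $C^1$, uniformly in $\sigma$. Near the ravines their Jacobian is almost block triangular, with positive definite diagonal blocks (Lemma~\ref{lem:lin}).
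\item A long step at level $k$ therefore disturbs the faster residuals essentially only to second order. Hence $\sE_k$ is close to an Euler step for $\gamma_k$ (Lemma~\ref{lem:epoch}).
\item After $O(\log\sigma)$ applications of $\sE_k$, the first $k$ components of the gradient are negligible compared with the rest. This makes the next longer step safe (Proposition~\ref{prop:settle}).
\end{enumerate}

\subsection{Optimality of the schedule}
For the lower bound we use the population EM map, in which the averages in \eqref{eq:em} are replaced by expectations. A \emph{predetermined method with $T$ updates} has the form
\[
x_{j+1}=x_0-\sum_{i\le j}\eta_{ji}F(x_i),\qquad 0\le j<T .
\]
This class includes EM, \eqref{eq:alg}, and heavy-ball, Nesterov and Chebyshev acceleration. We say that the method \emph{halves the error} if, for each true signal $s\ts$ with $s\in[1,2]$,
\[
\dist(x_T,\cO)\le\tfrac12\dist(x_0,\cO)\quad\text{for all $x_0$ in some neighborhood of $s\ts$}.
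\]
Here $F$ and $\cO$ refer to the signal $s\ts$. The coefficients may depend on $\sigma$, on the model and even on $\ts$, but not on $s$.

\begin{theorem}[Exact order of complexity]\label{thm:lower}
As $\sigma\to\infty$, the least number of updates with which a predetermined method halves the error is $\Theta(\log^{\ell-1}\sigma)$. This order is attained by \eqref{eq:alg}. Ordinary EM needs $\Omega(\sigma^{2L-2})$ updates.
\end{theorem}

\section{Implementation and examples}

The method needs only an existing EM routine, the active orders, the spectrum of $H_1$ and the two numbers $h,a$. For MRA and for mixtures, $H_1$ is a projector, so $\sE_1$ is one ordinary EM step.

\paragraph{MRA and cryo-EM.}
For MRA with $d\ge3$, the active orders are $1,2,3$ \cite{FSWW}. An epoch is one step with $\eta=h\sigma^4$ followed by $\lceil a\log\sigma\rceil$ steps with $\eta=h\sigma^2$, with a bounded number of ordinary EM steps after each. For the band-limited cryo-EM models of \cite{FLSWX}, that paper proves that three moments identify a generic signal locally, so $L\le3$. Theorems~\ref{thm:main} and~\ref{thm:lower} give the following.

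\begin{corollary}
In these models, let $\ts$ be generic, $\sigma$ large and $n\ge C\sigma^6/\alpha$. With probability at least $1-\alpha$, and from a neighborhood of $\ts$ independent of $\sigma$, the method \eqref{eq:alg} computes $\hat\theta$ to accuracy $\zeta\le\frac12$ in $O(\log\sigma\cdot\log(1/\zeta))$ EM updates. In MRA, every predetermined method needs $\Omega(\log\sigma)$ updates to halve the error.
\end{corollary}

\paragraph{Equal-weight mixtures on the line.}
Let $A=\sqrt K\,e_i^\top$ with $i$ uniform on $\{1,\dots,K\}$ and $K\ge2$. Then $M_k$ is a positive multiple of $\sum_i\theta_i^k$. Hence $\Omega$ consists of the vectors with distinct coordinates, $L=K$ and $\ell=K-1$. Here the guarantee is global.

\begin{corollary}\label{cor:mix}
For almost every $\ts\in\R^K$, every $\theta^\circ$ with distinct coordinates is admissible. Thus Theorem~\ref{thm:main} applies from every such point, at a cost of $O(\log^{K-2}\sigma)$ updates per digit. Ordinary EM needs $\Omega(\sigma^{2K-2})$ updates to halve the error.
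\end{corollary}

\subsection*{Discussion and future work}
The polynomial slowdown of EM at high noise can be removed by rescaling its steps, and Theorem~\ref{thm:lower} identifies the cost that remains. Our results are asymptotic in $\sigma$ and assume exact arithmetic. We have not tracked the dependence of the constants on the dimension, and we report no experiments. The lower bound does not cover adaptive coefficients or matrix preconditioners. Useful next steps are explicit constants for MRA, an automatic choice of $h$, and a mini-batch version.

\begin{thebibliography}{99}\small
\bibitem{BBE} A. Balanov, T. Bendory and D. Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095, 2026.
\bibitem{BHB} A. Balanov, W. Huleihel and T. Bendory. Expectation-maximization for low-SNR multi-reference alignment. arXiv:2505.21435, version of February 2026.
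\bibitem{BBKNPW} A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 2023.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
\bibitem{DLR} A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B}, 1977.
\bibitem{FLSWX} Z. Fan, R. Lederman, Y. Sun, T. Wang and S. Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. \emph{Ann. Statist.}, 2024.
\bibitem{FSWW} Z. Fan, Y. Sun, T. Wang and Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. \emph{Comm. Pure Appl. Math.}, 2023.
\bibitem{GK} C. W. Gear and I. Kevrekidis. Telescopic projective methods for parabolic differential equations. \emph{J. Comput. Phys.}, 2003.
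\bibitem{JB} N. Janco and T. Bendory. An accelerated expectation-maximization algorithm for multi-reference alignment. arXiv:2105.07372, 2021.
\bibitem{KB} A. Katsevich and A. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. \emph{Comm. Pure Appl. Math.}, 2023.
\bibitem{Kelner} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. \emph{COLT}, 2022.
\bibitem{Kostov} V. Kostov. On the geometric properties of Vandermonde's mapping and on the problem of moments. \emph{Proc. Roy. Soc. Edinburgh A}, 1989.
\bibitem{KBB} S. Kreymer, A. Balanov and T. Bendory. A fast approximate maximum likelihood estimator for low SNR multi-reference alignment. arXiv:2601.04831, 2026.
\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.
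\bibitem{SR} R. Salakhutdinov and S. Roweis. Adaptive overrelaxed bound optimization methods. \emph{ICML}, 2003.
\bibitem{Scheres} S. Scheres. RELION: implementation of a Bayesian approach to cryo-EM structure determination. \emph{J. Struct. Biol.}, 2012.
\bibitem{WCF} J. Wang, V. Charisopoulos and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
\end{thebibliography}

\appendix

\section{Background}

\paragraph{Notation and standing assumptions.}
Put
\[
t=\frac1\sigma,\quad \eps=t^2,\quad \tau_k=t\log^k\sigma,\quad \delta=\frac{\sigma^L}{\sqrt{\alpha n}},\quad \delta_k=t\ \ (k<L),\quad \delta_L=t+\delta.
\]
Constants $C,c$, and those implicit in $O(\cdot)$, depend only on the law of $A$, on $\ts$ and on $\theta^\circ$. They do \emph{not} depend on $\sigma,n,\alpha,h,a$, or on the scale $r$ introduced below. We take $h$ and $\delta$ smaller than suitable constants. We then take $\sigma$ larger than a threshold that may depend on $h$ and $a$.

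Let $\Gamma\subset\Omega$ be the compact set formed by the curves $\gamma_2,\dots,\gamma_L$ and their limits, and let $\Gamma_k=\Gamma\cap\cV_k$. Since $DM_{\le k-1}Q_k=0$, the curve $\gamma_k$ lies in $\Gamma_{k-1}$. Fix a compact neighborhood $\cU\subset\Omega$ of $\Gamma$. Fix also a closed ball $\cB\supset\cU$, large enough for Step 1 in Appendix~\ref{app:mainproof}.

If $v\in\range Q_k$ and $DM_kv=0$, then $v\in\ker P_k$, so $v=0$. Hence $H_k$ is positive definite on $\range Q_k$. By compactness, there is $\lambda\in(0,1)$ such that on $\cU$, for small $h$,
\begin{equation}\label{eq:pd}
\norm{(I-hH_k)v}\le(1-h\lambda)\norm v\qquad\text{for }v\in\range Q_k .
\end{equation}

\paragraph{Auxiliary results.}
We use the constant rank theorem, the discrete Gronwall inequality, and the Sobolev embedding $H^m\subset C^1$ on balls for $m>1+d/2$. We also use the theorem of {\L}ojasiewicz \cite{Loj}: every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point.

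\section{Ravine geometry of the population likelihood}\label{app:pop}

Let $\phi$ be the standard Gaussian density. Under the parameter $\theta$, the vector $Z=Y/\sigma$ has density $\phi\rho$, where
\[
\rho(t,\theta,z)=\E_A\exp\Big(t\langle z,A\theta\rangle-\tfrac{t^2}2\norm{A\theta}^2\Big)=\sum_{k\ge0}t^k\rho_k,\qquad \rho_k=\tfrac1{k!}\langle M_k(\theta),\mathrm{He}_k(z)\rangle .
\]
The Hermite tensor $\mathrm{He}_k$ is orthogonal in $L^2(\phi)$ to polynomials of degree less than $k$. It satisfies $\int\phi\,\langle S,\mathrm{He}_k\rangle\mathrm{He}_k=k!\,S$ for symmetric tensors $S$. Gradients are taken in $\theta$, and a star denotes evaluation at $\ts$.

On $\Omega$ we have $\nabla\rho_k\in\range P_k\subset\range P_L$ for every $k$. Therefore
\begin{equation}\label{eq:null}
(I-P_L)\nabla\rho=0,\qquad (I-P_L)\nabla f=0 .
\end{equation}
By the constant rank theorem, near any point of $\Omega$ there are coordinates in which $M_{\le L}$, and hence $\rho$ and $f$, depend only on the first $d_L$ coordinates. In particular, near a point of $\cO\cap\Omega$, the set $\cO$ equals $\cV_L$ and is a manifold with normal space $\range P_L$.

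Define
\[
g_k=\eps^{1-k}(I-P_{k-1})\nabla f,\qquad u_k=Q_kg_k,\qquad\text{so that}\qquad \nabla f=\sum_{k=1}^L\eps^{k-1}u_k .
\]

Call a function of $(t,\theta,z)$ \emph{tame} if it is smooth in $(t,\theta)$ and each of its $(t,\theta)$-derivatives, including the zeroth, is bounded by $Ce^{C\norm z}$ for $|t|\le1$ and $\theta$ in compact sets. Since $A$ is bounded, $\rho$ and $1/\rho$ are tame. Sums and products of tame functions are tame, and their integrals against $\phi$ are smooth. If a tame function vanishes to order $k$ at $t=0$, then its quotient by $t^k$ is tame, by Taylor's formula with integral remainder.

\begin{lemma}[Limiting residuals]\label{lem:pop}
For each $k\le L$ there is a tensor-valued polynomial $\Xi_k$, vanishing at $M_{\le k-1}(\ts)$, with the following property. If
\[
m_k=M_k-M_k^\star+\Xi_k(M_{\le k-1}),\qquad \bar u_k=\tfrac1{k!}Q_kDM_k^\top m_k,
\]
then $\E g_k=\bar u_k+O(t)$ in $C^1(\cU)$. For $k=1$ this holds in $C^1(\cB)$, and $\bar u_1=H_1(\theta-\ts)$. Moreover, $\E g_k=0$ on $\cO\cap\cU$.
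\end{lemma}
\begin{proof}
Since $\int\phi\nabla\rho=0$,
\begin{equation}\label{eq:mean}
\E g_k=t^{-2k}\int\phi\;\frac{\rho-\rho^\star}{\rho}\;(I-P_{k-1})\nabla\rho .
\end{equation}
This vanishes on $\cO$. The Taylor coefficients $c_j$ of $(\rho-\rho^\star)/\rho$ at $t=0$ satisfy
\[
c_0=0,\qquad c_j=\rho_j-\rho_j^\star-\sum_{i=1}^{j-1}\rho_i\,c_{j-i}.
\]
By induction, $c_j$ is a polynomial in $z$ of degree at most $j$. Its coefficients are polynomials in $M_{\le j}$ that vanish on $\cV_j$. It follows that $m_k:=\int\phi\,c_k\mathrm{He}_k$ has the stated form.

The Taylor series of the integral in \eqref{eq:mean} has terms $t^{i+j}\int\phi\,c_j(I-P_{k-1})\nabla\rho_i$. Such a term vanishes if $i<k$, because of the projector. It also vanishes if $j<i$, by orthogonality. The only remaining term of order at most $2k$ has $i=j=k$, and it equals $t^{2k}\bar u_k$. The integral is smooth in $(t,\theta)$, so Taylor's formula gives the claim. For $k=1$ no projector is involved, and the argument applies on $\cB$.
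\end{proof}

On $\cV_{k-1}$ we have $\bar u_k=Q_k\nabla s_k$. Thus $\gamma_k$ also solves $\dot\gamma=-\bar u_k(\gamma)$.

\begin{lemma}[Triangular structure]\label{lem:tri}
Let $\theta\in\cU$ and $k\le L$.
\begin{enumerate}[(i)]
\item If $v\in\ker P_{k-1}(\theta)$, then $D\bar u_k(\theta)v=H_k(\theta)v+O(\dist(\theta,\cV_k)\norm v)$.
\item If $\theta\in\cV_k$ and $v\in\range P_k(\theta)$, then $\sum_{j\le k}\norm{D\bar u_j(\theta)v}\ge c\norm v$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $DM_{\le k-1}v=0$, so $Dm_kv=DM_kv=DM_kQ_kv$. Differentiating the factor $m_k$ in $\bar u_k$ therefore gives $H_kv$. Differentiating the other factors gives $O(\norm{m_k}\norm v)$, and $m_k$ is a polynomial that vanishes on $\cV_k$.

For (ii), let $v\ne0$, and let $j\le k$ be the first index with $Q_jv\neq0$. By (i), $D\bar u_jv=H_jv\ne0$. Compactness gives a uniform constant.
\end{proof}

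\section{Geometry under sampling perturbation}

\begin{lemma}[Concentration of the residuals]\label{lem:conc}
With probability at least $1-\alpha$, for all $k\le L$,
\[
\norm{u_k-\bar u_k}_{C^1(\cU)}\le C\delta_k,\qquad \sup_{\cO\cap\cU}\norm{u_k}\le C\delta,\qquad \sup_{\cB}\big(\norm{\nabla f-\bar u_1}+\norm{W-I}\big)\le Ct .
\]
\end{lemma}
\begin{proof}
The function $\psi_k=-t^{-k}(I-P_{k-1})\nabla\rho/\rho$ is tame, and $g_k=t^{-k}n^{-1}\sum_i\psi_k(Z_i)$. Hence each $\theta$-derivative of $g_k$ has variance $O(\sigma^{2k}/n)$, locally uniformly in $\theta$. Cover $\cU$ by finitely many closed balls in $\Omega$, and apply the Sobolev embedding on each. This gives
\[
\E\norm{g_k-\E g_k}_{C^1(\cU)}^2\le C\sigma^{2k}/n .
\]
For $k=1$ the same bound holds on $\cB$. By Markov's inequality, with probability at least $1-\alpha/2$, each of these norms is at most $C\delta t^{L-k}$. Lemma~\ref{lem:pop} now gives the claims about $u_k$ and $\nabla f=g_1$.

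The posterior mean of $A^\top A$ is tame and equals $I$ at $t=0$. So $W-I$ is $t$ times an empirical mean of a tame function. The same argument bounds it by $Ct(1+(\alpha n)^{-1/2})\le Ct$, with probability at least $1-\alpha/2$.
\end{proof}

From now on we work on this event, and the argument is deterministic. Put
\[
U_k=\sum_{j\le k}\norm{u_j}.
\]

\begin{lemma}[Linearization]\label{lem:lin}
There is a constant $R_0>0$ with the following property. Let $k\le L$, $\dist(\theta,\Gamma_k)\le R_0$, $\norm\Delta\le R_0$ and $v\in\ker P_{k-1}(\theta)$. Then $\dist(\theta,\cV_k)\le C(U_k(\theta)+\delta_k)$, and
\[
u_k(\theta+\Delta)=u_k(\theta)+H_k(\theta)v+O\Big(\norm{\Delta-v}+\big(U_k(\theta)+\delta_k+\norm\Delta\big)\norm\Delta\Big).
\]
\end{lemma}
\begin{proof}
Choose $R_0$ so that $\cU$ contains the closed $2R_0$-neighborhood of $\Gamma$. Let $\bar\theta\in\cU$ be a nearest point to $\theta$ in $\cV_k$. By the constant rank theorem, $\theta-\bar\theta\in\range P_k(\bar\theta)$. Since $\bar u_j(\bar\theta)=0$ for $j\le k$, Lemma~\ref{lem:tri}(ii) gives, for small $R_0$,
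\[
c\norm{\theta-\bar\theta}\le\sum_{j\le k}\norm{\bar u_j(\theta)}\le U_k(\theta)+C\delta_k .
\]
Next, Lemma~\ref{lem:conc} and the smoothness of $\bar u_k$ give
\[
u_k(\theta+\Delta)-u_k(\theta)=D\bar u_k(\theta)\Delta+O\big((\delta_k+\norm\Delta)\norm\Delta\big).
\]
Write $\Delta=v+(\Delta-v)$ and apply Lemma~\ref{lem:tri}(i).
\end{proof}

\begin{lemma}[Hessian at a stationary point]\label{lem:hess}
Suppose that $\nabla f(\theta)=0$ and $\dist(\theta,\Gamma_L)\le R_0$. Let $J_0=\sum_k\eps^{k-1}H_k(\theta)$. Then
\[
(1-C\delta_L)J_0\preceq\nabla^2f(\theta)\preceq(1+C\delta_L)J_0 .
\]
\end{lemma}
\begin{proof}
At a stationary point, $Q_k\nabla^2f=\eps^{k-1}Du_k$, and \eqref{eq:null} gives $(I-P_L)\nabla^2f=0$. By Lemma~\ref{lem:lin}, the diagonal blocks are $Q_k\nabla^2fQ_k=\eps^{k-1}(H_k+O(\delta_L))$. For $j<k$,
\[
\norm{Q_k\nabla^2fQ_j}\le C\eps^{k-1}\le Ct\cdot t^{k-1}t^{j-1}.
\]
Since the Hessian is symmetric, it follows that
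\[
|\langle v,(\nabla^2f-J_0)v\rangle|\le C\delta_L\sum_k\eps^{k-1}\norm{Q_kv}^2\le C\delta_L\langle v,J_0v\rangle.\qedhere
\]
\end{proof}

\section{Acceleration}

For a scale $r\in(0,1]$ and $0\le k\le L-1$, define the size of the slow part of the gradient, and a tube around the $k$th ravine:
\[
\beta_k=\sum_{j>k}\eps^{j-k-1}\norm{u_j}+\eps^{L-k-1}r,\qquad
\cT_k(r)=\big\{\theta\in\cU:\ \eps^{-k}\norm{P_k\nabla f}\le\tau_k\beta_k\big\}.
\]
The term containing $r$ is a tolerance that will shrink with the error. We have
\[
\beta_{k-1}=\norm{u_k}+\eps\beta_k\ \ (k<L),\qquad \beta_{L-1}=\norm{u_L}+r,\qquad \beta_k\le U_L+r\le C.
\]
Also $\cT_0(r)=\cU$, and $\cT_k(r)$ increases with $r$. The functions $u_k$, $U_k$ and $\beta_k$ are $C$-Lipschitz on segments in $\cU$.

\subsection{Trajectory analysis}
We prove the next two statements together, by induction on $k$. The proposition at level $k-1$ implies the lemma at level $k$, which implies the proposition at level $k$.

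\begin{proposition}[Return to the ravine]\label{prop:settle}
There are constants $R_0\ge R_1\ge\dots\ge R_{L-1}>0$ with the following property. Let $1\le k\le L-1$, $\dist(\theta,\Gamma_k)\le R_k$ and $U_L(\theta)\le\sigma^{L-k}r$. Then $\theta'=\sS_k(\theta)$ satisfies
\[
\theta'\in\cT_k(r),\qquad \norm{\theta'-\theta}\le CU_k(\theta)+\tau_k\beta_k(\theta).
\]
If $k$ is active and $\theta\in\cT_{k-1}(r)$, the same holds for $\theta'=\sE_k^{N}(\theta)$ whenever $N_k/2\le N\le N_k$.
\end{proposition}

\begin{lemma}[One long step and its correction]\label{lem:epoch}
Let $2\le k\le L$ be active. Suppose that
\[
\theta\in\cT_{k-1}(r),\qquad \dist(\theta,\Gamma_{k-1})\le R_{k-1}/2,\qquad U_L(\theta)\le\sigma^{L-k+1/2}r .
\]
Put $\beta=\beta_{k-1}(\theta)$, $\tau=\tau_{k-1}$ and $v=\sum_{j\ge k}\eps^{j-k}u_j(\theta)$. Then $\theta^+=\sE_k(\theta)$ lies in $\cT_{k-1}(r/2)$, and
\begin{equation}\label{eq:euler}
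\theta^+=\theta-hv+O(h^2\beta^2+\tau\beta),\qquad \norm{\theta^+-\theta}\le Ch\beta .
\end{equation}
If in addition $\dist(\theta,\Gamma_k)\le R_0$, then
\begin{equation}\label{eq:contract}
\norm{u_k(\theta^+)}\le(1-h\lambda)\norm{u_k(\theta)}+C\beta\,(h\beta+h\delta_k+\tau).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We have $\norm v\le\beta$, and the tube condition says that $\norm{\eps^{1-k}\nabla f(\theta)-v}\le\tau\beta$. Since $W=I+O(t)$, the long step is
\[
\Delta=-h\eps^{1-k}F(\theta)=-hv+O(h\tau\beta).
\]
The tube condition also gives $U_{k-1}(\theta)\le C\tau\beta$.

For $j<k$ we have $v\in\ker P_j$, so $H_jv=0$, and we have $\delta_j=t\le\tau$. Lemma~\ref{lem:lin} at these levels, applied with the vector $-hv$, yields
\[
U_{k-1}(\theta+\Delta)\le C(\tau\beta+h^2\beta^2).
\]
For small $h$, the point $\theta+\Delta$ is within $R_{k-1}$ of $\Gamma_{k-1}$. Moreover,
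\[
\beta_{k-1}(\theta+\Delta)\le C\beta,\qquad U_L(\theta+\Delta)\le C(U_L(\theta)+r)\le\sigma^{L-k+1}r/2 .
\]
So Proposition~\ref{prop:settle} applies to $\theta+\Delta$ at level $k-1$ and scale $r/2$. It shows that $\theta^+\in\cT_{k-1}(r/2)$ and that $\norm{\theta^+-\theta-\Delta}\le C(\tau\beta+h^2\beta^2)$. This proves \eqref{eq:euler}, because $\beta\le C$ and $\tau\le h$.

For \eqref{eq:contract}, apply Lemma~\ref{lem:lin} at level $k$ to the displacement $\theta^+-\theta$ and the vector $-hv$. Then use $H_kv=H_ku_k$, the bound $U_k(\theta)\le C\beta$, and \eqref{eq:pd}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:settle}]
If $k$ is inactive, then $P_k=P_{k-1}$, $u_k=0$ and $\beta_{k-1}=\eps\beta_k$. The claim then follows from level $k-1$, and is trivial if $k=1$.

Let $k$ be active, and put $\tau=\tau_{k-1}$ and $\omega=U_k(\theta)+t\beta_k(\theta)$. Since $\bar u_1,\dots,\bar u_k$ vanish on $\Gamma_k$, the hypotheses give
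\begin{equation}\label{eq:omega}
\omega\le C(R_k+t),\qquad \omega\le C\sigma^{L-k}r .
\end{equation}
Let $x_0=\sS_{k-1}(\theta)$, or $x_0=\theta$ for the last assertion. In both cases $x_0\in\cT_{k-1}(r)$ and $\norm{x_0-\theta}\le C\omega$, using level $k-1$ when $k\ge2$. Define
\[
x_{i+1}=\sE_k(x_i),\qquad a_i=\norm{u_k(x_i)},\qquad b_i=\beta_k(x_i),
\]
so that $a_0\le C\omega$. We show by induction on $i\le N_k$ that
\begin{equation}\label{eq:boot}
x_i\in\cT_{k-1}(r),\qquad \norm{x_i-\theta}\le C_*\omega .
\end{equation}
The constant $C_*$ is fixed in Step 2, and $R_k$ is chosen after it.

\emph{Step 1: one application of $\sE_k$.} If \eqref{eq:boot} holds for $x_i$, we claim that $x_{i+1}\in\cT_{k-1}(r)$ and
\begin{equation}\label{eq:rec}
a_{i+1}\le qa_i+C\tau\eps b_i,\qquad \norm{x_{i+1}-x_i}\le C(1-q)(a_i+\eps b_i).
\end{equation}
Here $q=1-h\lambda/2$ if $k\ge2$, and $q=Ct$ if $k=1$. The constants do not depend on $C_*$.

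Suppose that $k\ge2$. By \eqref{eq:omega} and \eqref{eq:boot}, Lemma~\ref{lem:epoch} applies to $x_i$ if $R_k$ is small and $\sigma$ is large, with $\beta=a_i+\eps b_i$. Since $\eps b_i\le\tau$ and $\delta_k=t\le\tau$, the error in \eqref{eq:contract} is at most $C(ha_i+\tau)a_i+C\tau\eps b_i$. Also $a_i\le C(1+C_*)\omega$, so $C(ha_i+\tau)\le h\lambda/2$ for small $R_k$ and large $\sigma$. This gives \eqref{eq:rec}.

Suppose that $k=1$. Then $\bar u_1$ is affine, $H_1\nabla f=H_1u_1$ and $\norm{\nabla f}\le\beta_0$. By Lemma~\ref{lem:conc}, a step $\sG_{1/\nu}$ has length $O(\beta_0)$ and replaces $u_1$ by $(I-H_1/\nu)u_1+O(t\beta_0)$. It increases $\beta_0$ by at most a constant factor, so all steps of $\sE_1$ stay in $\cU$ if $R_1$ is small. The product of the matrices $I-H_1/\nu$ vanishes on $\range Q_1$. Hence $a_{i+1}\le Ct(a_i+\eps b_i)$, and \eqref{eq:rec} holds again.

\emph{Step 2: solving the recursion.} Put $\tau'=\tau_k/4$ and $q'=q+t$. Then $\tau/\tau'=4/\log\sigma$, and $1-q'\ge(1-q)/2$ for large $\sigma$. By \eqref{eq:rec}, $b_{i+1}\ge b_i-C(a_i+\eps b_i)$. Therefore
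\[
a_{i+1}-\tau'\eps b_{i+1}\le(q+C\tau'\eps)a_i-\Big(1-C\eps-\frac{C\tau}{\tau'}\Big)\tau'\eps b_i\le q'(a_i-\tau'\eps b_i)
\]
for large $\sigma$. So if \eqref{eq:boot} holds up to an index $I<N_k$, then
\begin{equation}\label{eq:ai}
a_i\le (q')^ia_0+\tau'\eps b_i\qquad\text{for }i\le I+1 .
\end{equation}
Now sum the step lengths in \eqref{eq:rec}, using $b_i\le\beta_k(\theta)+CC_*\omega$ for $i\le I$. This gives
\[
\norm{x_{I+1}-\theta}\le C\omega+Ca_0+C\eps N_k\big(\beta_k(\theta)+C_*\omega\big).
\]
For large $\sigma$ we have $\eps N_k\le t$ and $tC_*\le1$. The right side is then at most $C_1\omega$, with $C_1$ independent of $C_*$. Taking $C_*=C_1$ proves \eqref{eq:boot}. The displacement bound follows, since $C_*t\le\tau_k$.

\emph{Step 3: entering the tube.} Let $N_k/2\le N\le N_k$. Then $(q')^N\le\eps^{2L}$. For $k\ge2$ this holds once $a\ge32L/(h\lambda)$. For $k=1$ it holds because $q'=O(t)$ and $N\ge5L$. We also have $a_0\le C\sigma^{L-k}r$ and $b_N\ge\eps^{L-k-1}r$. So \eqref{eq:ai} gives $a_N\le2\tau'\eps b_N$. Since $x_N\in\cT_{k-1}(r)$,
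\[
\eps^{-k}\norm{P_k\nabla f(x_N)}\le\eps^{-1}\big(\tau(a_N+\eps b_N)+a_N\big)\le\big(2\tau'(1+\tau)+\tau\big)b_N\le\tau_kb_N .
\]
Thus $x_N\in\cT_k(r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}
We first treat the final linear phase.

\begin{lemma}[Contraction of epochs]\label{lem:final}
There is a constant $\bar r>0$ with the following property. Let $r\le\bar r$, $x\in\cT_{L-1}(r)$, $\norm{u_L(x)}\le r$ and $\norm{x-\theta^{(L)}}\le\bar r$. Then $\sE_L^j(x)$ converges to a stationary point $\hat\theta$ of $f$, and
\[
\norm{\sE_L^j(x)-\hat\theta}\le Cr(1-h\lambda/2)^j .
\]
\end{lemma}
\begin{proof}
Let $x_j=\sE_L^j(x)$ and $r_j=r(1-h\lambda/2)^j$. We show by induction that $x_j\in\cT_{L-1}(r_j)$ and $\norm{u_L(x_j)}\le r_j$. These two conditions give $\beta_{L-1}(x_j)\le2r_j$ at scale $r_j$, and $U_L(x_j)\le Cr_j\le\sigma^{1/2}r_j$. Lemma~\ref{lem:epoch} then yields $x_{j+1}\in\cT_{L-1}(r_j/2)\subset\cT_{L-1}(r_{j+1})$ and
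\[
\norm{u_L(x_{j+1})}\le(1-h\lambda)r_j+Cr_j(hr_j+h\delta_L+\tau_{L-1})\le r_{j+1}.
\]
It also gives $\norm{x_{j+1}-x_j}\le Chr_j$. These lengths sum to at most $Cr$. So for small $\bar r$ the iterates stay within $R_{L-1}/2$ of $\theta^{(L)}$, as Lemma~\ref{lem:epoch} requires. Summing the tail gives the rate, and $U_L(x_j)\to0$ gives stationarity.
\end{proof}

Fix a small constant $r\le\bar r$. The hypotheses on $U_L$ in Proposition~\ref{prop:settle} and Lemma~\ref{lem:epoch} then hold throughout $\cU$, since $U_L\le C\le\sigma^{1/2}r$.

\emph{Step 1: following the limiting flows.} Let $1\le k\le L-1$ and $\iota>0$. We claim that if $R$ and $h$ are small and $\sigma$ is large, then
\begin{equation}\label{eq:track}
\sS_k(\tin)\in\cT_k(r),\qquad \norm{\sS_k(\tin)-\theta^{(k)}}\le\iota .
\end{equation}
At inactive orders the claim is inherited from $k-1$, or is trivial if $k=1$.

Let $k=1$ be active. On $\cB$ we have $F(\theta)=H_1(\theta-\ts)+O(t)$. So the finitely many steps of $\sE_1$ stay in $\cB$ if this ball is large enough, and
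\[
\sE_1(\tin)=\ts+(I-P_1)(\tin-\ts)+O(t)=\theta^{(1)}+O(R+t).
\]
Proposition~\ref{prop:settle}, applied to the remaining $N_1-1$ repetitions, proves \eqref{eq:track}.

Let $2\le k\le L$ be active, and assume the claim at level $k-1$. Given $\iota'>0$, choose $T$ so that $\gamma_k$ stays within $\iota'$ of $\theta^{(k)}$ after time $T$. Put $x_i=\sE_k^i(\sS_{k-1}(\tin))$. As long as these points stay within $R_{k-1}/2$ of $\Gamma_{k-1}$, Lemma~\ref{lem:epoch} keeps them in $\cT_{k-1}(r)$ and gives
\[
x_{i+1}=x_i-h\bar u_k(x_i)+O(h^2+h\delta_k+\tau_{k-1}).
\]
This is a perturbed Euler scheme for $\dot\gamma=-\bar u_k(\gamma)$. By the discrete Gronwall inequality, for $i\le I:=\lceil T/h\rceil$,
\[
\norm{x_i-\gamma_k(ih)}\le Ce^{CT}\big(\norm{x_0-\theta^{(k-1)}}+h+\delta_k+\tau_{k-1}/h\big).
\]
We make the right side smaller than $\min\{\iota',R_{k-1}/2\}$. To do so, we use \eqref{eq:track} at level $k-1$ with a small tolerance, take $h$ and $\delta$ small, and then take $\sigma$ large. This is not circular, because $T$ and the radii $R_j$ do not depend on $h$. We obtain
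\begin{equation}\label{eq:arrive}
x_I\in\cT_{k-1}(r),\qquad \norm{x_I-\theta^{(k)}}\le2\iota',\qquad U_k(x_I)\le C(\iota'+\delta_k).
\end{equation}
If $k<L$, then $I\le N_k/2$ for large $\sigma$. For small $\iota'$, Proposition~\ref{prop:settle} applies to the remaining $N_k-I$ repetitions and proves \eqref{eq:track}.

\emph{Step 2: linear convergence.} For $k=L$ we have $x_i=\theta_i$. If $\iota'$ and $\delta$ are small, then by \eqref{eq:arrive} the point $\theta_I$ satisfies the hypotheses of Lemma~\ref{lem:final}. Since $I\le C/h$ and the earlier iterates lie in $\cU$, we get $\norm{\theta_j-\hat\theta}\le Ce^{-chj}$ for all $j$. Also $\norm{\hat\theta-\theta^{(L)}}\le2\iota'+Cr$, which we may take as small as we wish.

\emph{Step 3: properties of the limit.} By Lemma~\ref{lem:hess}, $\nabla^2f(\hat\theta)$ is positive semidefinite of rank $d_L$. Locally $f$ depends on only $d_L$ coordinates, so $\hat\theta$ is a local minimizer of $f$.

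Write $u=(u_1,\dots,u_L)$ and $\bar u=(\bar u_1,\dots,\bar u_L)$. Let $\bar\theta$ be a nearest point to $\hat\theta$ in $\cO$, and let $v=\hat\theta-\bar\theta\in\range P_L(\bar\theta)$. Then
\[
0=u(\hat\theta)=u(\bar\theta)+D\bar u(\bar\theta)v+O\big((\delta_L+\norm v)\norm v\big).
\]
Lemmas~\ref{lem:tri}(ii) and~\ref{lem:conc} give $\norm v\le C\norm{u(\bar\theta)}\le C\delta$, which is the statistical bound.

Finally, consider a small ball around $\theta^{(L)}$ in the slice $\theta^{(L)}+\range P_L(\theta^{(L)})$. On this ball, $Du$ is close to $D\bar u(\theta^{(L)})$, which is injective along the slice. So $u$ has at most one zero there. By the coordinates described after \eqref{eq:null}, every stationary point close enough to $\theta^{(L)}$ is equivalent to a stationary point in this ball. All such points are therefore equivalent to $\hat\theta$. Decreasing $R$ if necessary completes the proof.\qed

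\section{Proof of Theorem~\ref{thm:lower}}

For the population map, the preceding results hold with $\delta=0$. We apply them with true signal $s\ts$ and $\theta^\circ=s\ts$. Their constants come from continuous functions on compact sets, so they are uniform over $s\in[1,2]$.

\paragraph{Upper bound.}
Fix $h$ and $a$ as in Theorem~\ref{thm:main}. Points of $\cO$ are fixed by the method, so let $\tin\notin\cO$ be near $s\ts$. Since $u$ vanishes on $\cO$, we have $U_L(\tin)\le C\dist(\tin,\cO)$. Put $r=C'\dist(\tin,\cO)$ with $C'$ a large constant. Proposition~\ref{prop:settle} gives $\theta_0\in\cT_{L-1}(r)$ and
\[
\norm{u_L(\theta_0)}\le CU_L(\tin)+C\tau_{L-1}r\le r .
\]
Lemma~\ref{lem:final} applies, and its limit lies in $\cO$ by Step 3 above. Hence
\[
\dist(\theta_j,\cO)\le C(1-h\lambda/2)^j\dist(\tin,\cO).
\]
A number of epochs independent of $\sigma$ therefore halves the error, and \eqref{eq:cost} bounds their cost.

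\paragraph{Reduction to polynomials.}
At the true signal, $F=0$, and $W=\E A^\top A=I$ by the tower property. So $DF$ equals $J(s):=\nabla^2f(s\ts)$. For a predetermined method, the derivative of $x_0\mapsto x_T$ at the true signal is $\chi(J(s))$. Here $\chi$ is a polynomial of degree at most $T$, independent of $s$, with $\chi(0)=1$. Eigenvectors with nonzero eigenvalue are normal to $\cO$. If the method halves the error, it follows that $|\chi|\le\frac12$ at every nonzero eigenvalue of every $J(s)$.

Let $k\ge2$ be active, and put $\nu_k=\eps^{k-1}\norm{H_k(\ts)}_{\mathrm{op}}$. By homogeneity, $H_k(s\ts)=s^{2k-2}H_k(\ts)$. By Lemma~\ref{lem:hess}, the $(d_{k-1}+1)$st largest eigenvalue of $J(s)$ is $(1+O(t))s^{2k-2}\nu_k$. It is continuous in $s$, so it takes every value in $[2\nu_k,3\nu_k]$. Thus
\begin{equation}\label{eq:poly}
|\chi|\le\tfrac12\quad\text{on }[2\nu_k,3\nu_k],\qquad\text{for every active }k\ge2 .
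\end{equation}
For ordinary EM, $\chi(x)=(1-x)^T$, so the case $k=L$ forces $T\ge c\sigma^{2L-2}$.

\paragraph{Counting roots.}
We may assume that $T\le\sqrt\sigma$, since otherwise the lower bound holds. Factor $\chi(x)=\prod_i(1-z_ix)$ over $\mathbb C$, and define
\[
\Phi(z)=\int_2^3\log|1-zx|\,dx .
\]
For $|z|\le\frac16$ we have $\Phi(z)\ge-6|z|$. For all $z\ne0$ we have $\Phi(z)\ge\log|z|-2$, because $\int_2^3\log|x-w|\,dx\ge-1-\log2$ for every $w\in\mathbb C$. Together these give $\Phi\ge-4$. By \eqref{eq:poly},
\[
\sum_i\Phi(z_i\nu_k)\le-\log2 .
\]
Let $n_k$ be the number of indices with $|z_i|\nu_k\ge t$. The other indices contribute at least $-6tT\ge-6\sqrt t$ to this sum. Taking $k=L$ shows that $n_L\ge1$.

Let $2\le k<k'$ be consecutive active orders. Then $\nu_k/\nu_{k'}\ge c\sigma^2$. So every index counted by $n_{k'}$ has $|z_i|\nu_k\ge c\sigma$, and we obtain
\[
-\log2\ge n_{k'}(\log\sigma-C)-4n_k-6\sqrt t .
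\]
Hence $n_k\ge c\,n_{k'}\log\sigma$. There are $\ell-1$ such pairs, so $T\ge c\log^{\ell-1}\sigma$.\qed

\section{Proof of Corollary~\ref{cor:mix}}

The critical points of power sums on the sets $\cV_k$ are well understood \cite{Kostov,FSWW,KB}. We need the further fact that \emph{every} trajectory with distinct coordinates reaches its target inside $\Omega$. We use a classical sign-change argument from the theory of moments.

Let $3\le k\le K$. The vectors with at most $k-2$ distinct coordinates have a null image in $\R^{k-1}$ under $M_{\le k-1}$, and this map is a submersion on $\Omega$. So for almost every $\ts$, every point of $\cV_{k-1}$ has at least $k-1$ distinct coordinates. Then $\cV_{k-1}$ is a compact analytic manifold. Fix $\ts\in\Omega$ for which this holds for all such $k$.

The point $\theta^{(1)}$ is obtained by adding a constant to all coordinates of $\theta^\circ$, so it lies in $\Omega$. Suppose that $\theta^{(k-1)}\in\cV_{k-1}\cap\Omega$, with $2\le k\le K$. Let $\kappa$ be the sign of $M_k^\star-M_k(\theta^{(k-1)})$. If $\kappa=0$, then $\gamma_k$ is constant and there is nothing to prove.

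Otherwise, let $\pi_\theta$ be the monic polynomial of degree $k-1$ that is orthogonal to all lower degrees for the measure $\sum_i\delta_{\theta_i}$. The gradient of $M_k$ on $\cV_{k-1}$ is a positive constant times $(\pi_\theta(\theta_i))_i$. Thus $\gamma_k$ is a time change, with speed proportional to $|M_k-M_k^\star|$, of the flow
\begin{equation}\label{eq:aux}
\dot\theta_i=\kappa\,\pi_\theta(\theta_i).
\end{equation}
All coordinates solve the same scalar equation, so they never meet. It therefore suffices to show that \eqref{eq:aux} reaches $M_k=M_k^\star$ in finite time. For $k=2$ this is clear, because the flow dilates or contracts the coordinates about their mean.

Let $k\ge3$, and suppose instead that $\kappa(M_k-M_k^\star)<0$ at all times. By the theorem of {\L}ojasiewicz, the flow converges to a critical point $y\in\cV_{k-1}$, and
\begin{equation}\label{eq:below}
\kappa\big(M_k(y)-M_k^\star\big)\le0 .
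\end{equation}
Every $y_i$ is a root of $\pi_y$. So $y$ takes exactly $k-1$ distinct values, and these are the roots of $\pi_y$, all simple.

Call a root $z$ \emph{repelling} if $\kappa\pi_y'(z)>0$, and \emph{attracting} otherwise. The two types alternate. Only one coordinate can converge to a repelling root, since the gap between two such coordinates would eventually increase.

Consider the integer-valued, compactly supported function
\[
B(x)=\#\{i:y_i\le x\}-\#\{i:\ts_i\le x\}.
\]
It is not identically zero, because $\ts$ has $K>k-1$ distinct coordinates. The attracting roots cut $\R$ into open intervals, each containing at most one repelling root.

On an interval containing a repelling root $z$, the function $B$ has at most one upward jump, of size one. It therefore cannot pass from a negative to a positive value. Choose $z'$ in the closure of the interval so that, within the interval, $B\ge0$ to the left of $z'$ and $B\le0$ to the right.

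Let $g$ be the monic polynomial obtained from $\pi_y$ by moving each repelling root $z$ to $z'$. On each interval just considered, $\kappa g(x)$ has the sign of $x-z'$, so $\kappa gB\le0$. An interval without a repelling root is unbounded. If it is the leftmost interval, then $\kappa g>0$ and $B\le0$ on it. If it is the rightmost, then $\kappa g<0$ and $B\ge0$. Hence $\int\kappa gB<0$.

Finally, for every $j\ge1$,
\[
\sum_iy_i^j-\sum_i(\ts_i)^j=-j\int x^{j-1}B(x)\,dx .
\]
The left side vanishes for $j\le k-1$, and $g$ is monic of degree $k-1$. Therefore
\[
\kappa\Big(\sum_iy_i^k-\sum_i(\ts_i)^k\Big)=-k\int\kappa gB>0,
\]
which contradicts \eqref{eq:below}. Thus $\theta^{(k)}\in\cV_k\cap\Omega$ for every $k\le K$. By Newton's identities, $\theta^{(K)}$ is a permutation of $\ts$, so $\theta^\circ$ is admissible. The iteration counts follow from \eqref{eq:cost} and Theorem~\ref{thm:lower}.\qed

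\end{document}
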